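\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{setspace}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eqdist}{\overset{d}{=}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{\textbf{A telescoping proof of Kotlarski's lemma\\ for dyadic models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\onehalfspacing

\begin{abstract}
We give a short, self-contained proof of the identification theorem of \citet{FM} for the dyadic model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$.
The characteristic function of each random effect is obtained as the limit of a telescoping product of observable ratios.
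No version of Kotlarski's lemma is invoked.
The proof also replaces the five original conditions on the zeros of latent characteristic functions with one weaker condition on a single observed outcome.
\end{abstract}

\section{Introduction}

Many econometric models write an outcome as a sum of independent unobserved components and ask for the distribution of each.
The lemma of \citet{Kotlarski} answers this question when two measurements share one component and the characteristic functions (CFs) involved have no zeros.
It underlies much of the work on measurement error, see \citet{LV} and the survey by \citet{Schennach}.

Several extensions of the lemma allow for zeros.
\citet{EW} admit isolated zeros of the error CFs, provided that those of one error are simple.
Other results restrict the tails instead, assuming a moment-determinate error \citep{GG}, a light-tailed signal \citep{CGL}, compact supports \citep{ALSS}, or errors with thinner than Gaussian tails \citep{Luo}.

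\citet{FM} study the model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$ on a bipartite network.
Their main theorem identifies the distributions of two random effects from three links, with no moments assumed beyond the first.
Its proof shows that the CFs of certain composite errors have only simple zeros and then calls twice on Lemma 1(b) of \citet{EW}, which does the work of identification.

In this note, we prove the theorem directly.
We multiply $n$ observable ratios, note that the product telescopes, and let $n\to\infty$.
The zeros require no analysis because the frequencies we use avoid them.
The argument needs only the continuity of CFs, their factorization under independence, and the fact that the CF of a centered variable has derivative zero at the origin.

The product is a relative of the frequency marching recursion in signal processing, see, e.g., \citet{BBMZS}.
\citet{LSSY} connect that recursion with Kotlarski's identity in the context of bispectrum inversion.
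The passage to the limit is the textbook proof of Khinchin's law of large numbers.
Our contribution is to combine these two devices on grids that miss the zeros.\footnote{Uniqueness in the two-measurement model also has a long history in probability, see, e.g., \citet{SW} and \citet{Rao}. We make no priority claim for the uniqueness statement in Lemma \ref{lem:product} as such.}

\section{Classical lemma and the role of zeros}\label{sec:classical}

This section fixes notation and explains why zeros complicate the usual argument.
We write $\phi_\zeta$ for the CF of a random variable $\zeta$, and $\Z_\zeta$ and $\Z_\zeta'$ for the sets of real zeros of $\phi_\zeta$ and $\phi_\zeta'$.
An object is \emph{identified} if, under the maintained assumptions, it is determined by the joint distribution of the observables.
Countable sets may be finite or empty.

In the classical model, the observables are
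\begin{align}
    X_1=M+U_1, \qquad X_2=M+U_2, \label{eq:classical}
\end{align}
with $M,U_1,U_2$ jointly independent and $\E[U_1]=0$.
Their joint CF is
\begin{align}
    \psi(r,s)=\E\big[e^{\mathrm{i}(rX_1+sX_2)}\big]=\phi_M(r+s)\,\phi_{U_1}(r)\,\phi_{U_2}(s). \label{eq:psi}
\end{align}
The usual argument takes $M$ to be integrable and differentiates \eqref{eq:psi} to get
\begin{align*}
    \frac{\partial_r\psi(0,s)}{\psi(0,s)}=\frac{\phi_M'(s)}{\phi_M(s)}, \qquad s\notin\Z_{X_2}.
\end{align*}
If there are no zeros, integration recovers $\phi_M$.
Otherwise, a logarithmic derivative determines a function only up to a separate constant factor on each interval between zeros, and these constants must be matched.
For example, $\cos^2 s$ and $\cos s\,|\cos s|$ are continuously differentiable, agree near the origin, and have the same logarithmic derivative.
Simple zeros, which \citet{EW} require of $\phi_{U_1}$, make such matching possible.
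We avoid the matching problem by keeping $r$ small but nonzero in \eqref{eq:psi}.

\section{Application to the dyadic model}

\subsection{Case of a partially connected network}

Following \citet{FM}, take the node sets $\{1,2\}$ and $\{a,b\}$, and suppose that we know the joint distribution of the three outcomes
\begin{align*}
    y_{1,a} &= \alpha_1+\eta_a+\varepsilon_{1,a},\\
    y_{1,b} &= \alpha_1+\eta_b+\varepsilon_{1,b},\\
    y_{2,a} &= \alpha_2+\eta_a+\varepsilon_{2,a}.
\end{align*}
The seven variables on the right are latent.

As those authors observe, the pairs $(y_{1,b},y_{1,a})$ and $(y_{2,a},y_{1,a})$ have the form \eqref{eq:classical}, with $M=\alpha_1$ and $M=\eta_a$, respectively.
The idea of our proof is to move from frequency $0$ to frequency $t$ in $n$ equal steps.
At each step, the data reveal the factor by which $\phi_M$ changes, up to the unknown multiplier $\phi_{U_1}(t/n)$.
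The accumulated multiplier $\phi_{U_1}(t/n)^n$ is the CF of an average of $n$ independent copies of $U_1$, so it tends to one.

The hypotheses of the original theorem are as follows.

\begin{assumption}\label{as:model}
    The seven latent variables are jointly independent, and each is integrable with mean zero.
\end{assumption}

\begin{assumption}\label{as:FM}
    \begin{enumerate}[label=(\roman*)]
        \item No point belongs to two of the sets $\Z_{\alpha_1},\Z_{\eta_a},\Z_{\varepsilon_{1,a}}$.
        \item $\Z_{\alpha_1}\cap\Z_{\alpha_1}'=\varnothing$.
        \item $\Z_{\eta_a}\cap\Z_{\eta_a}'=\varnothing$.
        \item $\Z_{\varepsilon_{1,a}}\cap\Z_{\varepsilon_{1,a}}'=\varnothing$.
        \item The CFs of $\alpha_2,\eta_b,\varepsilon_{1,b},\varepsilon_{2,a}$ have only isolated zeros.
    \end{enumerate}
\end{assumption}

We will use Assumption \ref{as:FM} only through the following consequence.

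\begin{assumption}\label{as:countable}
    The set $\Z_{y_{1,a}}$ is countable.
\end{assumption}

The next lemma makes the idea above precise.

\begin{lem}\label{lem:product}
    In model \eqref{eq:classical}, let $M,U_1,U_2$ be jointly independent, let $U_1$ be integrable with mean zero, and let $\Z_{X_2}$ be countable.
    If $t$ is not a rational multiple of a point of $\Z_{X_2}$, then
    \begin{align}
        \phi_M(t)=\lim_{n\to\infty}\,\prod_{k=0}^{n-1}\frac{\psi(t/n,\,kt/n)}{\psi(0,\,kt/n)}. \label{eq:product}
    \end{align}
    Consequently, $\phi_M$ is identified on the whole real line.
\end{lem}

\begin{proof}
    The denominator $\psi(0,kt/n)=\phi_{X_2}(kt/n)$ equals one for $k=0$ and is nonzero for $k\ge1$ by the choice of $t$.
    By \eqref{eq:psi},
    \begin{align*}
        \prod_{k=0}^{n-1}\frac{\psi(t/n,\,kt/n)}{\psi(0,\,kt/n)}
        =\prod_{k=0}^{n-1}\frac{\phi_M\big((k+1)t/n\big)\,\phi_{U_1}(t/n)}{\phi_M(kt/n)}
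        =\phi_M(t)\,\phi_{U_1}(t/n)^n.
    \end{align*}
    Since $\phi_{U_1}'(0)=\mathrm{i}\E[U_1]=0$, we have $\phi_{U_1}(t/n)^n=(1+o(1/n))^n\to1$, which proves \eqref{eq:product}.
    The excluded values of $t$ form a countable set that depends only on $\psi$.
    Thus $\psi$ determines $\phi_M$ on a dense set, and hence everywhere by continuity.
\end{proof}

We can now prove Theorem 1 of \citet{FM}, which is the first assertion below.

\begin{theorem}\label{thm:main}
    Let Assumptions \ref{as:model} and \ref{as:FM} hold.
    Then the joint distribution of $(y_{1,a},y_{1,b},y_{2,a})$ identifies $\phi_{\alpha_1}$ and $\phi_{\eta_a}$, and
    \begin{align}
        \phi_{\varepsilon_{1,a}}(s)=\frac{\phi_{y_{1,a}}(s)}{\phi_{\alpha_1}(s)\,\phi_{\eta_a}(s)}, \qquad s\notin\Z_{\alpha_1}\cup\Z_{\eta_a}. \label{eq:eps}
    \end{align}
    The same is true with Assumption \ref{as:countable} in place of Assumption \ref{as:FM}.
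\end{theorem}

\begin{proof}
    By independence, $\phi_{y_{1,a}}=\phi_{\alpha_1}\phi_{\eta_a}\phi_{\varepsilon_{1,a}}$, which gives \eqref{eq:eps}.
    Under Assumption \ref{as:FM}(ii)--(iv), each of the three factors has a nonzero derivative wherever it vanishes, so its zeros are isolated and therefore countable.
    Hence Assumption \ref{as:countable} holds in either case.

    Now apply Lemma \ref{lem:product} with $X_2=y_{1,a}$ and each of the choices
    \begin{align*}
        X_1&=y_{1,b}, & M&=\alpha_1, & U_1&=\eta_b+\varepsilon_{1,b}, & U_2&=\eta_a+\varepsilon_{1,a};\\
        X_1&=y_{2,a}, & M&=\eta_a, & U_1&=\alpha_2+\varepsilon_{2,a}, & U_2&=\alpha_1+\varepsilon_{1,a}.
    \end{align*}
    In both lines, Assumption \ref{as:model} makes $M,U_1,U_2$ jointly independent and $U_1$ integrable with mean zero.
    The first line identifies $\phi_{\alpha_1}$ and the second identifies $\phi_{\eta_a}$.
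\end{proof}

This completes the proof of the original theorem, and the rest of the note records by-products.
Parts (i) and (v) of Assumption \ref{as:FM} were never used, and the multiplicity of the zeros is irrelevant to Lemma \ref{lem:product}.
For instance, Assumption \ref{as:countable} holds whenever $y_{1,a}$ is bounded, since its CF is then analytic.
In contrast, Assumption \ref{as:FM} fails if $\alpha_1$ and $\eta_a$ are both uniform on $[-1,1]$, or if either has a symmetric triangular distribution.

The two corollaries of \citet{FM} also hold under the weaker condition.
Each uses one of the following homogeneity restrictions.

\begin{assumption}\label{as:errors}
    The errors $\varepsilon_{1,a},\varepsilon_{1,b},\varepsilon_{2,a}$ share one distribution.
\end{assumption}

\begin{assumption}\label{as:effects}
    The random effects satisfy $\alpha_2\eqdist\alpha_1$ and $\eta_b\eqdist\eta_a$.
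\end{assumption}

\begin{corollary}
    Assumptions \ref{as:model} and \ref{as:countable} identify the distributions of $\alpha_1$, $\eta_a$, and $\varepsilon_{1,a}$.
    Adding Assumption \ref{as:errors} identifies all seven latent distributions, and so does adding Assumption \ref{as:effects}.
\end{corollary}

\begin{proof}
    Theorem \ref{thm:main} identifies $\phi_{\alpha_1}$ and $\phi_{\eta_a}$.
    Formula \eqref{eq:eps} identifies $\phi_{\varepsilon_{1,a}}$ outside the countable set $\Z_{y_{1,a}}$, and hence everywhere by continuity.
    None of these three CFs vanishes outside $\Z_{y_{1,a}}$, and there we have
    \begin{align*}
        \phi_{\alpha_2}&=\frac{\phi_{y_{2,a}}}{\phi_{\eta_a}\phi_{\varepsilon_{1,a}}}, &
        \phi_{\eta_b}&=\frac{\phi_{y_{1,b}}}{\phi_{\alpha_1}\phi_{\varepsilon_{1,a}}} &&\text{under Assumption \ref{as:errors}},\\
        \phi_{\varepsilon_{2,a}}&=\frac{\phi_{y_{2,a}}}{\phi_{\alpha_1}\phi_{\eta_a}}, &
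        \phi_{\varepsilon_{1,b}}&=\frac{\phi_{y_{1,b}}}{\phi_{\alpha_1}\phi_{\eta_a}} &&\text{under Assumption \ref{as:effects}}.
    \end{align*}
    In each case, continuity identifies the two CFs displayed, and the homogeneity restriction supplies the remaining two.
\end{proof}

\begin{remark*}
    Lemma \ref{lem:product} also gives the identification result of \citet{EW} mentioned above, without its derivative condition.
    In \eqref{eq:classical}, let $M$ be integrable and let $\Z_{U_1}$ and $\Z_{U_2}$ be countable, leaving $\Z_M$ unrestricted.
    The pair $(X_1-\E[X_1],\,X_1-X_2)$ has common component $U_1$ and errors $M-\E[M]$ and $-U_2$, and $\Z_{X_1-X_2}=\Z_{U_1}\cup\Z_{U_2}$ is countable.
    The lemma therefore identifies $\phi_{U_1}$.
    Dividing $\phi_{X_1}$ and $\phi_{X_1-X_2}$ by $\phi_{U_1}$ and extending by continuity identifies $\phi_M$ and $\phi_{-U_2}$.
\end{remark*}

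\subsection{Case of a fully connected network}

Suppose that $y_{2,b}=\alpha_2+\eta_b+\varepsilon_{2,b}$ is observed as well.
\citet{FM} outline why homogeneity is then unnecessary, without spelling out the conditions on zeros.
It is enough to restrict two of the four outcomes.

\begin{corollary}
    Let the eight latent variables be jointly independent and integrable with mean zero, and let $\Z_{y_{1,a}}$ and $\Z_{y_{2,b}}$ be countable.
    Then all eight latent distributions are identified.
\end{corollary}

\begin{proof}
    Theorem \ref{thm:main} identifies $\phi_{\alpha_1}$ and $\phi_{\eta_a}$.
    After the relabeling $1\leftrightarrow2$, $a\leftrightarrow b$, it identifies $\phi_{\alpha_2}$ and $\phi_{\eta_b}$.
    The zeros of these four CFs lie in the countable set $\Z_{y_{1,a}}\cup\Z_{y_{2,b}}$.
    Outside this set, $\phi_{\varepsilon_{i,\ell}}=\phi_{y_{i,\ell}}/(\phi_{\alpha_i}\phi_{\eta_\ell})$ for every link $(i,\ell)$, and continuity completes the proof.
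\end{proof}

\section{Conclusion}

Identification in the two-way dyadic model follows from a telescoping product and a first-order expansion of one CF at the origin.
With three links, the only restriction on zeros that this argument needs is that one observed CF has countably many.
Formula \eqref{eq:product} has an obvious sample analog, but its denominators can be arbitrarily small, and we have not studied its statistical properties.

\begin{thebibliography}{99}

\bibitem[Al-Ghattas et~al.(2025)]{ALSS}
\textsc{Al-Ghattas, O., A. Little, D. Sanz-Alonso, and M. Sweeney} (2025): ``Functional multi-reference alignment via deconvolution,'' arXiv:2506.12201.

\bibitem[Bendory et~al.(2017)]{BBMZS}
\textsc{Bendory, T., N. Boumal, C. Ma, Z. Zhao, and A. Singer} (2017): ``Bispectrum inversion with application to multireference alignment,'' arXiv:1705.00641.

\bibitem[Capitao-Miniconi et~al.(2024)]{CGL}
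\textsc{Capitao-Miniconi, J., E. Gassiat, and L. Leh\'ericy} (2024): ``Deconvolution of repeated measurements corrupted by unknown noise,'' arXiv:2409.02014.

\bibitem[Evdokimov and White(2012)]{EW}
\textsc{Evdokimov, K. and H. White} (2012): ``Some extensions of a lemma of Kotlarski,'' \emph{Econometric Theory}, 28, 925--932.

\bibitem[Franguridi and Moon(2026)]{FM}
\textsc{Franguridi, G. and H. R. Moon} (2026): ``Kotlarski's lemma for dyadic models,'' \emph{Economics Letters}, 263, 112945; arXiv:2502.02734.

\bibitem[Gaillac and Gautier(2021)]{GG}
\textsc{Gaillac, C. and E. Gautier} (2021): ``Nonparametric classes for identification in random coefficients models when regressors have limited variation,'' arXiv:2105.11720.

\bibitem[Kotlarski(1967)]{Kotlarski}
\textsc{Kotlarski, I.} (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.

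\bibitem[Li and Vuong(1998)]{LV}
\textsc{Li, T. and Q. Vuong} (1998): ``Nonparametric estimation of the measurement error model using multiple indicators,'' \emph{Journal of Multivariate Analysis}, 65, 139--165.

\bibitem[Little et~al.(2026)]{LSSY}
\textsc{Little, A., D. Sanz-Alonso, M. Sweeney, and R. Yang} (2026): ``Functional multi-target detection via bispectrum inversion,'' arXiv:2605.31579.

\bibitem[Luo(2026)]{Luo}
\textsc{Luo, Y.} (2026): ``A tail-geometric approach to Kotlarski's lemma with order statistics,'' arXiv:2611.23642.

\bibitem[Prakasa Rao(1992)]{Rao}
\textsc{Prakasa Rao, B. L. S.} (1992): \emph{Identifiability in Stochastic Models: Characterization of Probability Distributions}, Boston: Academic Press.

\bibitem[Sasv\'ari and Wolf(1987)]{SW}
\textsc{Sasv\'ari, Z. and W. Wolf} (1987): ``Characterizing the distributions of the random vectors $X_1,X_2,X_3$ by the distribution of the statistic $(X_1-X_3,X_2-X_3)$,'' \emph{Lecture Notes in Mathematics}, 1233, 172--177.

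\bibitem[Schennach(2016)]{Schennach}
\textsc{Schennach, S. M.} (2016): ``Recent advances in the measurement error literature,'' \emph{Annual Review of Economics}, 8, 341--377.

\end{thebibliography}

\end{document}
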